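# Identification of Independent Factor Models from Truncated and Trimmed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with independent errors and independent non-normal factors, the distribution of the measurements identifies the loadings up to order and scale, whatever the number of factors. We ask what remains of this when extreme observations are discarded.

Suppose first that some measurements are truncated from above, at arbitrary thresholds. Consider the models whose loadings on these measurements are non-negative, and whose latent variables entering exactly one of them are unbounded below. If the true latent variables have light lower tails (sub-Gaussian is more than enough), the number of factors and the loadings are identified within this class. Under the rank condition of Bonhomme and Robin, so are the entire factor distributions, upper tails included. No smoothness is required.

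Suppose next that the data are trimmed to a bounded window. If the errors have positive smooth densities with bounded derivatives, the loadings are not even locally identified, however large the window. With normal errors, loadings of full column rank and one factor that is not sub-Gaussian, this remains true when the trimmed fraction is known.

**JEL codes:** C14, C24, C38.

**Keywords:** Factor models, independent component analysis, top-coding, trimming, Titchmarsh theorem.

## 1 Introduction

This paper is about the linear factor model

$$Y=\Lambda X+U, \tag{1}$$

in which $L$ measurements $Y$ depend on $K$ factors $X$ and $L$ errors $U$, and the $K+L$ latent variables are mutually independent. Bonhomme and Robin (2005) show how much independence delivers. If the factors are not normal, the columns of $\Lambda$ are identified for any $K$. If a matrix $A_2(\Lambda)$ of cross-products of loadings has full column rank and characteristic functions do not vanish, the latent distributions are identified too.

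These statements concern the whole distribution of $Y$. Yet the same paper finds that its rank tests behave poorly until extreme observations are dropped, and its application removes the top and bottom percentiles of the data. Earnings records, moreover, often arrive top-coded. Selection on $Y$ makes the latent variables dependent, so the retained sample no longer satisfies (1). Does it still identify the model that generated it?

We find that the answer depends on whether one tail or both are removed.

First, let some measurements be truncated from above. Under sign, support and lower-tail conditions (Assumptions 3 and 4), we determine exactly what the truncated distribution reveals. It reveals the *untruncated* distribution of $Y$, except for values of the errors that could never appear in the sample (Theorem 5). Identification of $K$ and $\Lambda$ follows, as does that of the factor distributions under the rank condition (Theorem 6). The thresholds may be arbitrarily low, the discarded fraction may be unknown, and the variables may be discrete.

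Second, let the data be trimmed to a bounded window. With smooth positive error densities, every matrix close to $\Lambda$ and without zero entries reproduces the trimmed distribution exactly (Theorem 8). This requires only arbitrarily small changes to the latent distributions.

Three literatures are related to ours. The first identifies (1) from complete data. It goes back to Reiersøl (1950), Kotlarski (1967) and Kagan, Linnik and Rao (1973), from whom we take the device of removing latent variables by finite differences. Later contributions include Eriksson and Koivunen (2004), Bonhomme and Robin (2010), Evdokimov and White (2012), Wang and Seigal (2024) and Forré (2026). All of them start from the full distribution of $Y$.

The second treats truncated samples under other restrictions. Honoré (1992) estimates coefficients on observed regressors in truncated panels, and Daskalakis *et al.* (2018) estimate a normal distribution. Neither deals with unknown loadings on nonparametric factors.

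The third, which is closest in method, asks when a distribution on the line is determined by its restriction to a half-line. This is known for classes of infinitely divisible laws (Ibragimov, 1977) and of convolution powers (Titov, 1982); see Ostrovskii and Ulanovskii (1993) for a survey. In our problem the summands have unrelated distributions, and rigidity comes from their entering several measurements. Our main analytic lemma adapts Ostrovskii's (1985) extension of the Titchmarsh convolution theorem.

Section 2 studies one-sided truncation and Section 3 studies trimming. Section 4 applies the results to the simulation design of Bonhomme and Robin, and Section 5 concludes. Proofs are in Section 6.

## 2 Identification under one-sided truncation

**Definition 1 (*Representation*)** A representation of a random vector $Y\in\mathbb R^L$, $L\ge2$, is a triple $(\Lambda,X,U)$ satisfying (1), with $K\ge 1$, such that

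- (i) the *components* $X_1,\dots,X_K,U_1,\dots,U_L$ are mutually independent,
- (ii) no factor $X_k$ is normal or degenerate,
- (iii) each column $\lambda_k$ of $\Lambda$ has at least two non-zero entries, and no two columns are proportional.

We do not assume that moments exist. The *direction* of $X_k$ is $\lambda_k$, and that of $U_\ell$ is the $\ell$th unit vector $\iota_\ell$. We write $\Lambda_\ell$ for the $\ell$th row of $\Lambda$. The matrix $A_2(\Lambda)$ has entries $\lambda_{\ell k}\lambda_{mk}$, with one row for each pair $\ell<m$ and one column for each $k$.

**Definition 2 (*Equivalence on a window*)** Representations of $Y$ and $\tilde Y$ are equivalent on a set $W\subset\mathbb R^L$ if both vectors fall in $W$ with positive probability, and the law of $Y$ given $Y\in W$ equals that of $\tilde Y$ given $\tilde Y\in W$.

In this section the first $M$ measurements are truncated, $1\le M\le L$, so that

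$$W=\{y:\ y_1<c_1,\dots,y_M<c_M\}. \tag{2}$$

Top-coded data determine the law of $Y$ given $Y\in W$, so our identification results apply to them as well.

We rescale the factors so that the first non-zero entry of each column of $\Lambda$ is one. A component is called *specific* if exactly one of the first $M$ entries of its direction is non-zero.

**Assumption 3 (*Signs and supports*)** (i) The first $M$ rows of $\Lambda$ are non-negative. (ii) Every specific component is unbounded below.

When $M=L$, the specific components are the errors, and the supports of the factors are unrestricted. When $M=1$, condition (i) holds by normalization, and the signs of the loadings are unrestricted.

Say that $Z$ has a *sub-Poisson* lower tail if $\mathbb P(Z<-x)=O(e^{-tx\ln x})$ as $x\to\infty$, for every $t>0$.

**Assumption 4 (*Lower tails*)** (i) Every component $Z$ satisfies $\mathbb Ee^{-tZ}<\infty$ for all $t>0$. (ii) Either all the specific components or all the factors have sub-Poisson lower tails.

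The assumption holds if each component is sub-Gaussian or bounded below. It places no restriction on upper tails.

### 2.1 Identifying restrictions

Write (1) as $Y=\sum_ja_jZ_j$, where the $Z_j$ are the components and the $a_j$ their directions. Let $B_j(t)=\mathbb Ee^{-tZ_j}$, $p=\mathbb P(Y\in W)$, and

$$F(s)=\mathbb Ee^{-s^TY}=\prod_jB_j(a_j^Ts),\qquad G(s)=\mathbb E\big[e^{-s^TY}\mid Y\in W\big].$$

The model restricts $F$, whereas the data reveal $G$. The two are linked at every $s$ such that $a_j^Ts\ge0$ for all $j$.

Under Assumption 3(i), both $e^{-s^TY}$ and $\mathbf 1\{Y\in W\}$ are non-increasing in each component. Bounded non-increasing functions of independent variables have non-negative covariance (Esary, Proschan and Walkup, 1967). By monotone convergence this gives the first inequality in

$$F(s)\le G(s)\le F(s)/p, \tag{3}$$

and the second is immediate.

When $F(s)<\infty$, let $\mathbb P_s$ have density $e^{-s^TY}/F(s)$ with respect to $\mathbb P$. The components remain independent under $\mathbb P_s$, and

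$$G(s)=F(s)\,\mathbb P_s(Y\in W)/p. \tag{4}$$

Thus $G$ factorizes asymptotically along any path on which $\mathbb P_s(Y\in W)\to1$.

### 2.2 Semiparametric identification

Some values of the errors may never be sampled. For $\ell\le M$, let

$$\bar u_\ell=c_\ell-\operatorname{ess\,inf}\Lambda_\ell X\in(-\infty,\infty].$$

Almost surely, $Y\in W$ implies $U_\ell<\bar u_\ell$. Let $U^*_\ell$ have the law of $U_\ell$ given $U_\ell<\bar u_\ell$, and set $U^*_\ell=U_\ell$ for $\ell>M$. Keeping all components independent, define

$$Y^*=\Lambda X+U^*.$$

The representations of $Y$ and $Y^*$ are equivalent on $W$, so truncated data cannot reveal more than the law of $Y^*$. Our first theorem says that they reveal all of it.

**Theorem 5 (*What truncated data reveal*)** Let $W$ be given by (2). Let $(\Lambda,X,U)$ satisfy Assumptions 3 and 4. Let $(\tilde\Lambda,\tilde X,\tilde U)$ satisfy Assumption 3, with any number of factors. The two representations are equivalent on $W$ if and only if $Y^*$ and $\tilde Y^*$ have the same distribution on all of $\mathbb R^L$.

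No tail condition is imposed on the alternative representation. The proof has two parts. We first send $s$ to infinity in (4) so that all components but one collapse to the bottom of their supports. This determines the remaining component exactly, up to a polynomial in its log-Laplace transform. We then use that component to carry the equality of the two laws across one threshold.

**Theorem 6 (*Sufficient conditions for identification*)** Under the assumptions of Theorem 5, suppose that the two representations are equivalent on $W$.

- (i) They have the same number of factors, and $\tilde\Lambda=\Lambda$ after reordering columns.
- (ii) If $A_2(\Lambda)$ has full column rank, then $\tilde X_k$ and $X_k$ have the same distribution up to location, for every $k$. So do $\tilde U^*_\ell$ and $U^*_\ell$, for every $\ell$.
- (iii) If, in addition, each truncated measurement loads on a factor that is unbounded below, then $\tilde U_\ell$ and $U_\ell$ have the same distribution up to location, and $\tilde Y\overset d=Y$.

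The rank condition is the one used with complete data. It allows up to $L(L-1)/2$ factors.

### 2.3 The role of the assumptions

**Proposition 7 (*Limits to identification*)** Let $M=L=2$. For suitable thresholds, Theorem 5 fails under each of the following relaxations:

- (i) the factors may have exponential lower tails of any given rate, the errors being sub-Gaussian;
- (ii) the errors may have exponential lower tails of any given rate, the factors being bounded;
- (iii) one error in each representation may be bounded below.

In cases (ii) and (iii), the loadings themselves are not identified.

So Assumption 4(i) cannot be replaced by an exponential moment of fixed order, either for the factors or for the errors.

## 3 Non-identification under trimming

We now let $W$ be bounded, and we drop the normalization of the columns of $\Lambda$.

**Theorem 8 (*Trimming*)** Let $W$ be a non-empty bounded open set. Let $(\Lambda,X,U)$ be a representation whose errors have positive $C^\infty$ densities with bounded derivatives of every order. Let $\varepsilon>0$.

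- (i) There is a neighborhood of $\Lambda$ in which every matrix $\tilde\Lambda$ without zero entries belongs to a representation $(\tilde\Lambda,\tilde X,\tilde U)$ that is equivalent to $(\Lambda,X,U)$ on $W$. Each new component is within $\varepsilon$ of the original one in total variation.
- (ii) Suppose that the errors are normal, that $\Lambda$ has rank $K$, and that some factor is not sub-Gaussian. Then (i) holds with the further property $\mathbb P(\tilde Y\in W)=\mathbb P(Y\in W)$.
- (iii) Every $L\times\tilde K$ matrix without zero entries or proportional columns, for any $\tilde K\ge1$, belongs to some representation equivalent to $(\Lambda,X,U)$ on $W$.

In each case the new components have moments of all orders. If $\tilde\Lambda$ is positive, the new errors are unbounded below.

The construction uses rare events in which extreme factors are offset by extreme errors. On such an event the measurements land in $W$ with a product density of our choosing. Countably many of these events absorb exactly the discrepancy caused by changing $\Lambda$. Extreme values that are not offset would expose the alternative model, but they are trimmed.

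Part (iii) shows that the trimmed distribution alone cannot reject the one-factor model. The alternatives in that part may have a large trimmed fraction.

## 4 Application: lognormal factors and normal errors

The main simulation design of Bonhomme and Robin (2005) has standardized lognormal factors, normal errors and

$$\Lambda=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$

Both $\Lambda$ and $A_2(\Lambda)$ are invertible.

Truncate all three measurements from above, at any thresholds. Assumptions 3 and 4 hold. By Theorem 6, the loadings and the three lognormal distributions are identified among all representations with non-negative loadings and errors unbounded below. This is so even if 99% of the population is discarded.

Now keep instead the observations with $\sum_\ell|Y_\ell|<c$, which is the trimming rule of their rank tests. By Theorem 8(ii), every matrix in a neighborhood of $\Lambda$ reproduces both the trimmed distribution and the trimmed fraction, within the same class of representations. This is so however large $c$ is.

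## 5 Conclusion

Under our assumptions, removing most of the data on one side preserves identification of the loadings, while trimming to any bounded window destroys it.

These results concern identification only. We give no rate of estimation, and the neighborhood in Theorem 8 may be very small. Two cases of one-sided truncation remain open. In the first, a factor loads with opposite signs on two truncated measurements. In the second, Assumption 4(i) holds but 4(ii) does not.

## 6 Proofs

We use Marcinkiewicz's (1939) theorem: if a characteristic function is the exponential of a polynomial, the distribution is normal or degenerate.

### 6.1 Lemma 9

Let $\mathbb H=\{z:\operatorname{Re}z>0\}$. A function $\Phi$ on $\mathbb H$ has *slow growth* if, for every $\epsilon>0$, $\ln|\Phi(z)|\le C_\epsilon e^{\epsilon|z|}$.

If $Z$ has a sub-Poisson lower tail, then $B(z)=\mathbb Ee^{-zZ}$ has slow growth. Indeed, with $x=\operatorname{Re}z$,

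$$|B(z)|\le1+\int_0^\infty xe^{xy}\,\mathbb P(Z<-y)\,dy,$$

and $(x+1)y-ty\ln y\le te^{(x+1)/t}$ for all $y,t>0$.

Ostrovskii (1985) proved that the lower endpoints of supports add under convolution, for measures with sub-Poisson lower tails. We need the following variant.

**Lemma 9** Let $Z$ and $\tilde Z$ have Laplace transforms $B$ and $\tilde B$ that are finite on $\mathbb H$, with $B=\tilde Be^P$ for a real polynomial $P$. Let $R$ and $\tilde R$ be analytic on $\mathbb H$ and bounded on every strip $0<\operatorname{Re}z\le x$. Suppose that $B$ has slow growth, or that both $R$ and $\tilde R$ do. If $H=BR-\tilde B\tilde R$ is bounded on $\mathbb H$ and is not identically zero, then $Z$ or $\tilde Z$ is bounded below.

**Proof.** We recall standard facts about a bounded analytic function $\Phi\not\equiv0$ on $\mathbb H$ (Garnett, 1981, Chapter II). Its zeros satisfy the Blaschke condition, and

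$$\int_{\mathbb R}\frac{\big|\ln|\Phi(x+i\tau)|\big|}{1+\tau^2}\,d\tau<\infty\quad(x\ge0),\qquad\int_{\mathbb H}\frac{\big|\ln|\Phi(z)|\big|}{|1+z|^4}\,dA(z)<\infty. \tag{5}$$

The second bound is the area integrability of $\ln|\Phi|$ after a conformal map to the disc.

*(i) Factorization.* Choose a vertical line in $\mathbb H$ on which $H$ has no zero, and translate the variable so that this line becomes the imaginary axis. The polynomial $\operatorname{Re}P(i\tau)$ is even in $\tau$, so it is bounded below or above. The hypotheses are symmetric in $(B,R)$ and $(\tilde B,\tilde R)$, so we may assume that it is bounded below.

Write $H=BD$, where $D=R-e^{-P}\tilde R$. Then $D$ is bounded on the axis, and $\ln|D|$ is bounded above by a polynomial in $|z|$ on each vertical strip. Moreover, $B$ or $D$ has slow growth.

The zeros of $B$ are zeros of $H$. They therefore satisfy the Blaschke condition, and they have no finite accumulation point. On the axis, $\ln|B|$ is continuous, bounded above, and at least $\ln|H|-C$. So it is integrable against $(1+\tau^2)^{-1}$.

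Let $N$ be the Blaschke product of these zeros times the outer function with boundary modulus $|B|$. Then $N$ is bounded. The function $u=\ln|B/N|$ is harmonic in $\mathbb H$ and vanishes continuously on the axis. By odd reflection it is harmonic in the plane, so

$$u(re^{i\vartheta})=\sum_{n\ge1}\gamma_nr^n\sin n\alpha,\qquad\alpha=\vartheta+\pi/2,$$

with $\gamma_n$ real. Thus $u=\operatorname{Re}g$, where $g(z)=-i\sum_n\gamma_n(iz)^n$ is entire.

*(ii) The function $g$ is a polynomial.* Let $w=\big|\ln|N|\big|+\big|\ln|H|\big|$. By (5), the integral of $w$ over $\mathbb H\cap\{|z|\le\rho\}$ is $O(\rho^4)$. On $\mathbb H$,

$$u\le\ln|B|+w,\qquad-u\le\ln|D|+w. \tag{6}$$

Hence, for one sign $\sigma\in\{-1,1\}$, the integral of $(\sigma u)^+$ over $\mathbb H\cap\{|z|\le2\rho\}$ is at most $e^{o(\rho)}$. So there is $r\in[\rho,2\rho]$ such that $\int_0^\pi(\sigma u)^+d\alpha\le e^{o(\rho)}$ on the half-circle of radius $r$.

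Since $\int_0^\pi u\sin\alpha\,d\alpha=\pi\gamma_1r/2$, it follows that $\int_0^\pi|u|\sin\alpha\,d\alpha\le e^{o(\rho)}$. Using $|\sin n\alpha|\le n\sin\alpha$, we get $|\gamma_n|\rho^n\le ne^{o(\rho)}$ uniformly in $n$. Therefore $|g|\le e^{o(\rho)}$ on $|z|\le\rho/2$, and $g$ has exponential type zero.

Next, $|g'(i\tau)|$ is at most a constant times the integral of $|u|$ over the unit disc centered at $i\tau$. By oddness and both inequalities in (6), this integral grows at most polynomially in $\tau$. An entire function of exponential type zero with polynomial growth on a line is a polynomial (Boas, 1954, Chapter 6).

*(iii) Conclusion.* We now have $|B|=|N|e^{\operatorname{Re}g}$ and $|\tilde B|=|N|e^{\operatorname{Re}\tilde g}$, where $g$ and $\tilde g=g-P$ are polynomials.

Fix $x>0$, and regard $\operatorname{Re}g(x+i\tau)$ and $\operatorname{Re}\tilde g(x+i\tau)$ as polynomials in $\tau$. The functions $B$ and $\tilde B$ are bounded on this line. By (5) applied to $N$, the positive parts of the two polynomials are integrable against $(1+\tau^2)^{-1}$. So both polynomials are bounded above. If neither were constant, we would have $\ln|H(x+i\tau)|\le C-c\tau^2$ for some $c>0$, contradicting (5).

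Consequently one of $\operatorname{Re}g$ and $\operatorname{Re}\tilde g$ is constant in $\tau$ for infinitely many $x$, and hence for all $x$. Being harmonic, it is affine in $x$. The corresponding Laplace transform is then $O(e^{Cx})$ on the positive axis. By Markov's inequality, the corresponding variable is bounded below. ∎

### 6.2 Proof of Theorem 5

Each representation is equivalent on $W$ to its starred version, which proves the "if" part. For the converse, replace $U$ and $\tilde U$ by $U^*$ and $\tilde U^*$. This preserves the assumptions and the equivalence. We must show that $Y\overset d=\tilde Y$.

*(i) A common list of directions.* Let $a_1,\dots,a_n$ be the distinct directions that occur in either representation. Write

$$Y=\sum_ja_jZ_j,\qquad\tilde Y=\sum_ja_j\tilde Z_j,$$

setting a component to zero where its direction is absent. The first non-zero entry of each $a_j$ is one. So the $a_j$ are pairwise non-proportional, and $v_0=(1,\epsilon,\dots,\epsilon^{L-1})^T$ satisfies $a_j^Tv_0>0$ for all $j$ when $\epsilon>0$ is small. The cone $\Gamma$ generated by the $a_j$ is therefore pointed. Let $\Gamma^*=\{s:a_j^Ts\ge0\text{ for all }j\}$.

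The two representations share the function $G$. By (3),

$$\tilde F\le G\le F/p<\infty\quad\text{on }\Gamma^*. \tag{7}$$

Taking $s=tv_0$ shows that every $\tilde B_j$ is finite on $[0,\infty)$. Put $h_j=\ln B_j-\ln\tilde B_j$ and

$$h(s)=\ln F(s)-\ln\tilde F(s)=\sum_jh_j(a_j^Ts).$$

*(ii) An extreme direction for each threshold.* Fix $\ell\le M$. By Assumption 3(i), the set of $y\in\Gamma$ such that $y_m=0$ for all $m\le M$, $m\ne\ell$, is a face of $\Gamma$. This face contains $\iota_\ell$, so one of its extreme rays has a positive $\ell$th coordinate. That ray is extreme in $\Gamma$ and is spanned by some $a_j$, which we relabel $a_1$. The first $M$ entries of $a_1$ are those of $\iota_\ell$.

Extreme rays of a pointed polyhedral cone are exposed. So there is a vector $v$ with $a_1^Tv=0$ and $a_j^Tv>0$ for $j\ge2$.

Let $s=s^0+Tv$, where $a_1^Ts^0>0$ and $T\to\infty$. For large $T$, $s\in\Gamma^*$. We claim that $\mathbb P_s(Y\in W)\to1$.

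Under $\mathbb P_s$, the law of $Z_1$ does not depend on $T$. For $j\ge2$ and $z>z'>\operatorname{ess\,inf}Z_j$,

$$\mathbb P_s(Z_j\ge z)\le\frac{e^{-(z-z')a_j^Ts}}{\mathbb P(Z_j<z')}\to0.$$

So $Z_j$ converges in probability to its essential infimum, which may be $-\infty$.

Now take $m\le M$. All components enter $Y_m$ with non-negative coefficients. If $\iota_m\ne a_1$, then $U_m\to-\infty$, and hence $Y_m\to-\infty$ in probability. If $\iota_m=a_1$, then $\Lambda_mX\to c_m-\bar u_m$, while $U_m$ has a fixed law carried by $(-\infty,\bar u_m)$. In both cases $\mathbb P_s(Y_m<c_m)\to1$, which proves the claim.

The same argument applies to $\tilde Y$. By (4),

$$\lim_{T\to\infty}h(s^0+Tv)=\ln(p/\tilde p)\qquad\text{whenever }a_1^Ts^0>0. \tag{8}$$

*(iii) The function $h_1$ is a polynomial.* For each $j\ge2$, choose $d_j$ with $a_j^Td_j=0$ and $a_1^Td_j=1$. Let $\Delta_d$ denote the forward difference with step $d$. For $\eta>0$ and $T$ large,

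$$\Delta_{\eta d_2}\cdots\Delta_{\eta d_n}h(s^0+Tv)=\Delta_\eta^{\,n-1}h_1(a_1^Ts^0).$$

The left side tends to zero by (8), and the right side does not depend on $T$. So the right side vanishes. Since $h_1$ is smooth on $(0,\infty)$, it is a real polynomial $P$. By analytic continuation, $B_1=\tilde B_1e^P$ on $\mathbb H$, and by continuity on its boundary.

Both $Z_1$ and $\tilde Z_1$ are unbounded below. If $a_1=\iota_\ell$, this is Assumption 3(ii). Otherwise $a_1$ is the direction of a factor in at least one representation. Were it absent from the other, that factor would have transform $e^{\pm P}$, which Marcinkiewicz's theorem excludes. So $a_1$ is the direction of a specific factor in both, and Assumption 3(ii) applies again.

*(iv) Removing the thresholds.* Let $\nu=\operatorname{law}(Y)/p-\operatorname{law}(\tilde Y)/\tilde p$, and let

$$W_\ell=\{y:y_m<c_m\text{ for }\ell<m\le M\}.$$

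The restriction of $\nu$ to $W_0=W$ is zero. Suppose that its restriction to $W_{\ell-1}$ is zero, and take $a_1$ as in (ii) for this $\ell$.

Put $y^\perp=y-y_\ell a_1$. The map $y\mapsto(y_\ell,y^\perp)$ identifies $W_\ell$ with $\mathbb R\times(W_\ell\cap\{y_\ell=0\})$. For a Borel subset $A$ of the second factor, define

$$H(z)=\int e^{-z(y_\ell-c_\ell)}\,\mathbf 1_A(y^\perp)\,d\nu(y).$$

Only points with $y_\ell\ge c_\ell$ contribute, so $H$ is bounded on $\mathbb H$.

Neither $Y^\perp$ nor $Y_\ell-Z_1$ involves $Z_1$. Hence $H=B_1R-\tilde B_1\tilde R$, where

$$R(z)=p^{-1}\,\mathbb E\big[e^{-z(Y_\ell-Z_1-c_\ell)}\mathbf 1_A(Y^\perp)\big],$$

and $\tilde R$ is defined likewise. Let $x=\operatorname{Re}z$ and

$$V(x)=F(x\iota_\ell)/B_1(x)=\prod_{j\ge2}B_j(x\,a_j^T\iota_\ell).$$

Since $\iota_\ell\in\Gamma^*$, we can use (7) to obtain

$$|R(z)|\le p^{-1}e^{c_\ell x}V(x),\qquad|\tilde R(z)|\le(p\tilde p)^{-1}e^{c_\ell x+P(x)}V(x).$$

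So $R$ and $\tilde R$ are analytic and bounded on strips.

If $Z_1$ has a sub-Poisson lower tail, $B_1$ has slow growth. If it does not, Assumption 4(ii) implies that all factors have sub-Poisson lower tails, and that $Z_1=U_\ell$. Then only factors contribute to $V$, so $R$ and $\tilde R$ have slow growth. In both cases, Lemma 9 and step (iii) give $H\equiv0$.

By uniqueness of Laplace transforms, $\nu\{y_\ell\in A',\,y^\perp\in A\}=0$ for all Borel sets $A'$. So the restriction of $\nu$ to $W_\ell$ is zero. After $M$ steps, $\nu=0$. Comparing total masses gives $p=\tilde p$, and therefore $Y\overset d=\tilde Y$. ∎

### 6.3 Proof of Theorem 6

We keep the notation of Section 6.2, with starred errors. By Theorem 5, $\sum_jh_j(a_j^Ts)=0$ on the interior of $\Gamma^*$.

Fix $j$. For each $i\ne j$, differentiate this identity along a vector orthogonal to $a_i$ but not to $a_j$. This gives $h_j^{(n-1)}=0$ on $(0,\infty)$. By Marcinkiewicz's theorem, no factor direction can occur in only one representation. This proves (i).

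Index the factor directions by $k=1,\dots,K$. Differentiating with respect to $s_\ell$ and $s_m$, $\ell<m$, gives

$$\sum_k\lambda_{\ell k}\lambda_{mk}\,h_k''(\lambda_k^Ts)=0.$$

Under the rank condition, every $h_k$ is therefore linear. The identity then forces the functions $h_j$ attached to the errors to be linear too. A Laplace transform on $[0,\infty)$ determines the distribution, which proves (ii).

Under the condition in (iii), part (ii) shows that $\bar u_\ell=\infty$ in both representations for every $\ell\le M$. So the starred and unstarred variables coincide. ∎

### 6.4 Proof of Proposition 7

Fix a rate $a>0$.

*(i)* Let $\Lambda=(1,1)^T$ and $c=(-1,-1)$, and let $X$ have density $ae^{ax}$ on $x<0$. Let $\phi$ be the standard normal density. Let $b\ge0$ be even, continuous, not identically zero, and supported in $[-1,1]$. Give $U_1$ and $U_2$ densities proportional to $e^{au/2}\phi(u)$ and $e^{au/2}(\phi+b)(u)$. On $W$, the density of $Y$ is proportional to

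$$e^{a(y_1+y_2)/2}\left[\int_{-\infty}^0\phi(y_1-x)\phi(y_2-x)\,dx+(\phi*b)(y_1-y_2)\right].$$

This is symmetric in $(y_1,y_2)$, so exchanging the two error laws gives an equivalent representation. Here $Y^*=Y$. The exchange alters the law of $Y_1$, because the characteristic function of $X$ has no zeros.

*(ii)* Let $c=0$, let the errors have density $\frac a2e^{-a|u|}$, and let the factors be uniform on $[0,1]$. For every $K$ and every non-negative $\Lambda$, the density of $Y$ on $W$ is proportional to $e^{a(y_1+y_2)}$.

*(iii)* Let $c=0$, $0<\varrho<1$ and $\Lambda=(1,\varrho)^T$. Let $X$ be standard normal conditioned on being negative, let $U_1=0$, and let $U_2\sim N(0,1-\varrho^2)$. Given $Y\in W$, the vector $Y$ is standard bivariate normal with correlation $\varrho$, conditioned on $W$. This law is symmetric. So exchanging the measurements gives an equivalent representation, with direction $(1,1/\varrho)^T$.

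In (ii) and (iii), the laws of $Y^*$ and $\tilde Y^*$ must differ, because complete data identify the directions of non-normal factors (Kagan, Linnik and Rao, 1973, Theorem 10.3.1). ∎

### 6.5 Lemmas 10 and 11

Under the assumptions of Theorem 8, the density $f$ of $Y$ is positive and smooth. Fix an open cube $Q=I^L$ containing the closure of $W$. Let $J=\tilde K+L$ be the number of components of the representation to be built. Write $\|\cdot\|$ for the $C^{2JL}$ norm on $\bar Q$.

**Lemma 10** There are $\delta>0$ and $C_0\ge1$ such that every $r\in C^\infty(\bar Q)$ with $\|r-f\|\le\delta$ can be written on $W$ as

$$r(y)=\sum_{n\ge2}w_n\prod_{\ell=1}^Lg_{\ell n}(y_\ell).$$

Here the $g_{\ell n}$ are probability densities on $I$. The $w_n$ are positive, decay faster than any power of $n$, and satisfy $\sum_nw_n^{1/J}\le C_0$.

**Proof.** Choose $\kappa>0$ with $f>\kappa$ on a neighborhood of $\bar Q$, and $\chi\in C_c^\infty(Q)$ equal to one on $W$. Convolve $f-\kappa$ with a narrow non-negative product mollifier, and replace the integral by a Riemann sum. For any $\delta>0$, this yields a finite sum $S$ of products of non-negative smooth univariate functions such that $\|f-\kappa-S\|\le\delta$.

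Expand $\chi\cdot(r-\kappa-S)$ in a Fourier series on $Q$, as $\sum_n\alpha_n\prod_\ell t_{\ell n}(y_\ell)$. Each $t_{\ell n}$ is a sine or a cosine, and the terms are ordered by frequency. The $\alpha_n$ decay faster than any power of $n$. Moreover $|\alpha_n|\le C\delta n^{-2J}$, where $C$ depends only on $\chi$, $Q$ and $J$. Fix $\delta$ so that this bound gives $\sum_n|\alpha_n|\le\kappa/2$, and then fix $S$. On $W$,

$$r=S+\sum_n\Big(|\alpha_n|+\alpha_n\prod_\ell t_{\ell n}\Big)+\Big(\kappa-\sum_n|\alpha_n|\Big).$$

Each term of the middle sum is a sum of non-negative products, because

$$|\alpha|+\alpha\prod_\ell t_\ell=2^{1-L}|\alpha|\sum_\sigma\prod_\ell(1+\sigma_\ell t_\ell),$$

where $\sigma$ runs over the sign vectors with $\prod_\ell\sigma_\ell=\operatorname{sign}\alpha$.

Split the last constant, which lies in $[\kappa/2,\kappa]$, into a geometric series. Normalize each univariate function on $I$, drop the zero terms, and interleave the lists. The resulting weights have the stated properties, since $|\alpha_n|^{1/J}=O(n^{-2})$ uniformly in $r$. ∎

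**Lemma 11** Let $\tilde\Lambda$ be an $L\times\tilde K$ matrix without zero entries or proportional columns. Let $X^0$ and $U^0$ have bounded independent components, the errors having smooth densities. Let $f^0$ be the density of $\tilde\Lambda X^0+U^0$. Let $0<\theta<1$ and $0<\eta\le(\theta/C_0)^J$, and let $r$ be as in Lemma 10. Then there is a representation $(\tilde\Lambda,\tilde X,\tilde U)$ whose density on $W$ is

$$(1-\theta)^Jf^0+\eta r. \tag{9}$$

Its components have moments of all orders, and are within $\theta$ of those of $(X^0,U^0)$ in total variation. If $\tilde\Lambda$ is positive, its errors are unbounded below.

**Proof.** Set $\pi_0=1-\theta$, $\pi_n=(\eta w_n)^{1/J}$ for $n\ge2$, and $\pi_1=\theta-\sum_{n\ge2}\pi_n\ge0$. Let each $g_{\ell1}$ be a density on a bounded interval disjoint from $I$. Let $x_0=0$, and let $x_1,x_2,\dots$ be points of $\mathbb R_+^{\tilde K}$ to be chosen below.

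Each of the $J$ components independently draws a label $n$ with probability $\pi_n$. With label $0$, it equals the corresponding component of $(X^0,U^0)$. With label $n\ge1$, the factor $\tilde X_k$ equals $x_{n,k}$, and the error $\tilde U_\ell$ equals an independent draw from $g_{\ell n}$ minus $\tilde\Lambda_\ell x_n$.

Suppose that the factors have labels $n_1,\dots,n_{\tilde K}$ and that $\tilde U_\ell$ has label $m$. Then $\tilde Y_\ell$ differs from

$$\sum_k\tilde\lambda_{\ell k}\,(x_{n_k,k}-x_{m,k}) \tag{10}$$

by an amount bounded independently of the labels and of the points $x_n$. So there is a constant $d>0$ such that $\tilde Y\notin W$ whenever (10) exceeds $d$ in absolute value.

We choose the $x_n$ successively so that this happens, for every $\ell$, unless $n_1=\dots=n_{\tilde K}=m$. Consider labels that are not all equal and whose maximum is $n$. Then (10) is an affine function of $x_n$, in which some coordinate has coefficient $\pm\tilde\lambda_{\ell k}\ne0$. So $x_n$ must avoid at most $L(n+1)^{\tilde K+1}$ slabs. Each slab covers a fraction at most $2d/(b\min_{\ell,k}|\tilde\lambda_{\ell k}|)$ of the cube $[0,b]^{\tilde K}$. We can therefore choose $x_n$ with $|x_n|=O(n^{\tilde K+1})$.

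It follows that $\tilde Y\in W$ only if all $J$ labels take a common value $n$, which has probability $\pi_n^J$. Given this event, $\tilde Y$ has density $f^0$ if $n=0$, and density $\prod_\ell g_{\ell n}$ otherwise. The latter vanishes on $W$ when $n=1$. Summing over $n$ gives (9).

Moments are finite because $x_n$ grows polynomially while $\pi_n$ decays faster than any power. By the separation property, the numbers $x_{n,k}$ are distinct for each $k$. So each factor has infinitely many atoms, and is neither normal nor degenerate. For each $\ell$, the numbers $\tilde\Lambda_\ell x_n$ are more than $d$ apart. If $\tilde\Lambda$ is positive they tend to $+\infty$, so $\tilde U_\ell$ is unbounded below. ∎

### 6.6 Proof of Theorem 8

We may assume $\varepsilon<1$. To *cut off* a factor at level $b$ is to condition it on $|X_k|\le b$. To cut off an error is to multiply its density by $\psi(u/b)$ and renormalize, where $0\le\psi\le1$ is smooth, compactly supported, and equal to one near zero.

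Let $(X^0,U^0)$ be obtained by cutting off all components. As $b\to\infty$, they converge in total variation. The density of $\Lambda X^0+U^0$ converges to $f$ in $\|\cdot\|$, by dominated convergence and the bounds on the derivatives. For fixed $b$, the density $f^0$ of $\tilde\Lambda X^0+U^0$ depends continuously on $\tilde\Lambda$ in the same norm.

*(i)* Let $\theta=\varepsilon/2$ and $\eta=(\theta/C_0)^J$. Choose $b$, and then a neighborhood of $\Lambda$, so that $\|f-f^0\|\le\delta\eta$ and each cut-off changes a law by at most $\varepsilon/2$. Apply Lemma 11 with

$$r=f+(1-\theta)^J(f-f^0)/\eta.$$

The density (9) equals $[(1-\theta)^J+\eta]f$, so the two conditional laws agree.

*(ii)* Say that $X_1$ is not sub-Gaussian. Let $t=\mathbb P(|X_1|>\rho)$ and $\eta=(t/(JC_0))^J$. Define $\theta$ by

$$(1-\theta)^J=(1-t)(1-\eta).$$

Bernoulli's inequality gives $\theta\ge t/J$, so $\eta\le(\theta/C_0)^J$. Both $t$ and $\theta$ tend to zero as $\rho\to\infty$.

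Let $f_\rho$ be the density of $Y$ when $X_1$ alone is cut off at $\rho$, and let $f_U$ be the normal density of $U$. Then

$$f(y)-(1-t)f_\rho(y)=\mathbb E\big[f_U(y-\Lambda X)\,\mathbf 1\{|X_1|>\rho\}\big].$$

Since $\Lambda$ has rank $K$, $|\Lambda X|$ is at least a positive constant times $|X_1|$. So this function has norm at most $Ce^{-c\rho^2}$ for some $c>0$. Since $X_1$ is not sub-Gaussian, $t\,e^{c\rho^2/J}$ is unbounded. We can therefore fix $\rho$ such that $t+\theta<\varepsilon/2$ and $\|f-(1-t)f_\rho\|<\delta\eta/2$.

Now cut off the other components at a high enough level, and take $\tilde\Lambda$ close enough to $\Lambda$. Then $\|f-(1-t)f^0\|\le\delta\eta$, and each of these cut-offs changes a law by at most $\varepsilon/2$. Apply Lemma 11 with

$$r=f+(1-\eta)\,[f-(1-t)f^0]/\eta.$$

The density (9) is exactly $f$. So the two laws agree on $W$, including their mass.

*(iii)* Take $X^0=0$, and let the $U^0_\ell$ have smooth densities with compact supports disjoint from $I$. Then $f^0=0$ on $W$. Apply Lemma 11 with $\theta=1/2$, $\eta=(2C_0)^{-J}$ and $r=f$. ∎
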